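# Global Stability Results for 1-D Viscous Barotropic Flow with Inflow and Outflow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 1-D continuity equation coupled with the momentum balance of a barotropic gas of constant viscosity that flows through a pipe. The inputs are the inlet density, the two positive boundary velocities and a body force. They may be arbitrarily large, provided that the logarithms of the boundary values, the boundary accelerations and the force are bounded. The pressure is comparable to $\rho^\gamma$ at high densities, with $\gamma\ge1$. We prove that strong solutions are global and that, after a finite time, the density lies between two positive constants that do not depend on the initial state. If the pressure has a positive derivative, the uniform flow is globally Input-to-State Stable, with the density measured in the logarithmic sup norm. For power laws $\rho^\gamma$ with $0<\gamma<1$, both the ultimate bound and Input-to-State Stability fail. The main tool is an inequality for the continuity equation that allows the velocity to change sign inside the pipe.

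## 1. Introduction

A viscous barotropic gas that moves along a pipe obeys the compressible Navier–Stokes equations

$$\rho_t+(\rho v)_x=0,\qquad \rho(v_t+vv_x)+P(\rho)_x=\mu v_{xx}+\rho f \tag{1.1}$$

where $\rho>0$ is the density, $v$ is the velocity, $P$ is the pressure, $\mu>0$ is a constant viscosity and $f$ is a body force.

Karafyllis and Krstic [10] isolated the first equation and regarded $v$ as an input. They estimated $\ln\rho$ and showed that the equation has finite memory, with a view to the analysis of larger models. Their estimates require $v>0$ everywhere, involve pointwise bounds for $v_x$, and have coefficients that depend on the minimum of $v$. As they point out, these are not Input-to-State Stability (ISS) estimates in the usual sense [14]. For (1.1), none of this information about $v$ is available in advance, since a strong pressure wave can reverse the flow.

When the ends of the pipe are open, even the boundedness of the mass is an issue. Solvability with permeable boundaries was studied in [4,15]. Melinand and Zumbrun [13] constructed the equilibria of (1.1) for constant boundary data and proved local stability of the spectrally stable ones. In higher dimensions, Březina, Feireisl and Novotný [5] obtained an ultimate bound for the energy. They assume a hard-sphere pressure, which bounds the density a priori, and a positive net outflow, and they explain why their argument does not extend to $P=\rho^\gamma$. For that law, the results in [6,7] concern boundary velocities that do not compress the gas. In 1-D this means that the outlet velocity is at least the inlet velocity. For closed pipes, see [12] for uniform bounds under forcing and [11] for feedback stabilization. Local ISS results for hyperbolic systems are given in [2].

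In this paper we treat (1.1) with no smallness condition and no relation between the two positive boundary velocities, for pressures that grow like $\rho^\gamma$.

- If $\gamma\ge1$, bounded inputs produce ultimate upper and lower bounds for the density that are independent of the initial state (Theorem 2.1).
- If also $P'>0$, the uniform flow is globally ISS, with an exponentially decaying transient (Theorem 3.1).
- Among power laws, the condition $\gamma\ge1$ is necessary for both conclusions (Theorem 3.2).

Here the boundary inputs are measured logarithmically, and the input size includes the boundary accelerations. To our knowledge, even a time-independent energy bound was not known for general compressive boundary data.

Section 2 states the uniform bounds and the inequality behind them. Section 3 applies them to ISS. Section 4 contains the proofs, and Section 5 discusses what remains open.

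**Notation:**

* We write $u[t]$ for the profile $x\mapsto u(t,x)$ and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. Integrals without limits are taken over $x\in(0,1)$, and $s_+=\max(s,0)$.
* The material derivative is $D_t=\partial_t+v\partial_x$. A *path* is a solution of $\dot x=v(t,x)$.
* We set $m(t,x)=\int_0^x\rho(t,y)dy$, $M(t)=m(t,1)$ and $\mathcal D(t)=\|v_x[t]\|_2^2$.

## 2. Stability Estimates for the Flow Through a Pipe

For $t\ge0$ and $x\in[0,1]$, consider

$$\rho_t+(\rho v)_x=0 \tag{2.1}$$

$$\rho D_tv+P(\rho)_x=\mu v_{xx}+\rho f \tag{2.2}$$

$$\rho(t,0)=\rho_se^{b(t)},\qquad v(t,0)=a(t):=v_se^{b_0(t)},\qquad v(t,1)=c(t):=v_se^{b_1(t)} \tag{2.3}$$

where

- the constants $\rho_s,v_s>0$ describe the nominal uniform flow,
- $b,b_0,b_1\in C^1([0,\infty))$ and $f\in C^0([0,\infty)\times[0,1])$ are the inputs.

The size of the inputs is

$$d(t)=|b(t)|+|b_0(t)|+|b_1(t)|+|\dot b_0(t)|+|\dot b_1(t)|+\|f[t]\|_\infty .$$

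An *admissible* initial state is a pair $\rho[0],v[0]\in H^1(0,1)$ that satisfies (2.3) at $t=0$, with $\rho[0]>0$ on $[0,1]$. A *solution* on $[0,T^*)$ satisfies (2.1), (2.2) almost everywhere, satisfies (2.3), and has the properties

$$\rho>0,\qquad \rho,v\in C^0([0,T^*);H^1),\qquad v_t,v_{xx}\in L^2_{loc}([0,T^*);L^2). \tag{2.4}$$

We use the following assumption.

**(H)** *$P\in C^2((0,\infty);(0,\infty))$, and there exist $\gamma\ge1$, $A\ge1$ such that $A^{-1}\rho^\gamma-A\le P(\rho)\le A(1+\rho^\gamma)$ for all $\rho>0$.*

Let $Q(\rho)=\rho^\gamma$ if $\gamma>1$, and $Q(\rho)=\rho\ln(e+\rho)$ if $\gamma=1$. The distance from the nominal flow and the energy are measured by

$$R(t)=\left\|\ln\frac{\rho[t]}{\rho_s}\right\|_\infty+\|v[t]-v_s\|_2,\qquad E(t)=1+\int\left(\rho v^2+Q(\rho)\right).$$

**Theorem 2.1:** *Suppose that (H) holds and let $\Gamma\ge0$. For every admissible initial state and all inputs with $\sup d\le\Gamma$, problem (2.1)–(2.3) has a unique solution on $[0,\infty)$. Moreover:*

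*(i) $\sup_{t\ge0}R(t)$ is bounded in terms of $\Gamma,P,\mu,\rho_s,v_s$ and an upper bound for $R(0)$.*

*(ii) There exists $K>0$, depending only on $\Gamma,P,\mu,\rho_s,v_s$, such that*

$$R(t)\le K\ \text{ for all } t\ge K\tau_0,\qquad \tau_0:=\begin{cases}\ln(1+E(0)) & \text{if }\gamma>1\\ E(0)&\text{if }\gamma=1.\end{cases} \tag{2.5}$$

**Remark 2.2:** **(a)** The inlet velocity may exceed the outlet velocity by any fixed factor for all time. The pressure need not be monotone, and $v$ may change sign inside the pipe.

**(b)** Estimate (2.5) is a nonlinear counterpart of the finite memory found in [10]. Neither the bound nor the waiting time involves the minimum or the maximum of $\rho[0]$. Regions arbitrarily close to vacuum disappear within a time determined by the initial energy.

**(c)** The through-flow is essential. Take a closed pipe and $P=\rho^\gamma$ with $\gamma>1$. Consider the states $v=0$, $\rho=c_\varepsilon(x+\varepsilon)^{1/(\gamma-1)}$, where $c_\varepsilon$ normalizes the mass. They are equilibria for the forces $f=\gamma c_\varepsilon^{\gamma-1}/(\gamma-1)$. These forces stay bounded as $\varepsilon\to0$, while $\rho(0)\to0$ (cf. [3]). By Theorem 2.1, any $v_s>0$ removes this obstruction.

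The main difficulty appears in the energy balance. If the boundary velocities are interpolated linearly, the balance contains the term $(a-c)\int P(\rho)$, which permits exponential growth when $a>c$. We use instead an interpolant that drops in a thin layer at the inlet and increases in the rest of the pipe. Boundary-layer extensions go back to Hopf [8]. Here the layer has to depend on the solution, because it must avoid the dense gas. It is supplied by the following result, which concerns the continuity equation alone.

**Theorem 2.3:** *Let $\gamma\ge1$, $\Gamma\ge0$, $\alpha=v_se^{-\Gamma}/2$ and $k(t)=a(t)-\alpha$. There exist $\eta\in(0,1)$ and $C>0$, depending only on $\gamma,\Gamma,\rho_s,v_s$, with the following property. Let $(\rho,v)$ satisfy (2.1), (2.3), (2.4) with $d\le\Gamma$, and let $\delta\in(0,1]$. Then there exist locally Lipschitz functions $\zeta(t,x)\in[0,1]$, $S(t)$ and $Z(t)$, with $\zeta(t,0)=1$, $\zeta(t,1)=0$ and $0\le S\le CZ$, such that for almost all $t$*

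$$\dot S+k\int v_x\zeta_x\le(1-\eta)\mathcal D-\eta Z+C/\delta \tag{2.6}$$

$$\int(1+\rho^\gamma)|\zeta_x|+\int\rho(1+|v|)|D_t\zeta|\le C\theta\,(\mathcal D+Z) \tag{2.7}$$

*where $\theta=(\delta^2E)^{1/3}$ if $\gamma>1$, and $\theta=\delta$ if $\gamma=1$. Furthermore, for all $t$,*

$$S\le C\ln(2E/\delta)\ \text{ if }\gamma>1,\qquad S\le CE/\delta\ \text{ if }\gamma=1. \tag{2.8}$$

The coefficient of $\mathcal D$ in (2.6) is less than one, so viscosity absorbs the work done in the layer. The proof of Theorem 2.1 then has three ingredients:

- Theorem 2.3 bounds the energy when $\gamma>1$.
- When $\gamma=1$, an additional momentum estimate at the outlet shows that a large mass must drain.
- A bound for the mass limits the time that any particle spends in the pipe. This turns energy bounds into pointwise bounds.

## 3. Input-to-State Stability of the Uniform Flow

Suppose that the boundary values are set to $\rho_s,v_s$, and regard $b,b_0,b_1$ as actuator errors and $f$ as an unmodelled force. We ask whether the uniform flow is robust to errors of every size. Define also

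$$R_1(t)=\left\|\ln\frac{\rho[t]}{\rho_s}\right\|_{H^1}+\|v[t]-v_s\|_{H^1},\qquad d_1(t)=d(t)+|\dot b(t)|.$$

**Theorem 3.1:** *Suppose that (H) holds and $P'>0$. There exist $\omega>0$ and a function $\kappa(s)=sG(s)$, with $G:[0,\infty)\to[1,\infty)$ continuous and non-decreasing, such that every solution of (2.1)–(2.3) satisfies, for all $t\ge0$,*

$$R(t)\le e^{-\omega t}\kappa(R(0))+\kappa\Big(\max_{0\le s\le t}d(s)\Big) \tag{3.1}$$

$$R_1(t)\le e^{-\omega t}\kappa(R_1(0))+\kappa\Big(\max_{0\le s\le t}d_1(s)\Big). \tag{3.2}$$

*Both $\omega$ and $\kappa$ depend only on $P,\mu,\rho_s,v_s$.*

These are ISS estimates in the strict sense: the transient does not depend on the inputs, and the gain does not depend on the state. They cover the isothermal gas ($\gamma=1$) and all isentropic gases ($\gamma>1$), at every Mach number and every positive viscosity. The range of exponents is exact.

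**Theorem 3.2:** *Let $P=B\rho^\gamma$ with $B>0$ and $0<\gamma<1$. There is a family of equilibria of (2.1)–(2.3), with time-independent inputs and $b=b_0=0$, along which $d$ is bounded and $\max\rho$ is unbounded. Consequently, for $P=B\rho^\gamma$ with $B,\gamma>0$, the system is ISS from $d$ to $R$ if and only if $\gamma\ge1$.*

## 4. Proofs of Main Results

We work on an interval $[0,T^*)$ on which $d\le\Gamma$. Unless stated otherwise, $C$ and $\omega$ are positive constants that depend only on $\Gamma,P,\mu,\rho_s,v_s$ and may change from line to line. In the proof of Theorem 2.3 they depend on $P$ only through $\gamma$.

Let $q(t)=\rho(t,0)a(t)$. Then

$$a,c\ge2\alpha,\qquad C^{-1}\le q\le C,\qquad D_tm=q,\qquad \dot M=q-c\rho(t,1),\qquad M\le E.$$

**Proof of Theorem 2.3:**

*Step 1: Construction.* Let $N=\frac23(\gamma-1)$, and let $n$ be a positive integer to be selected. For $j=n+1,\dots,2n$, define

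$$\sigma=\Big(1-\frac{x+m}{\delta}\Big)_+,\qquad \beta_j=\frac1{1+2^{-j}\rho^N},\qquad \phi_j=\sigma^2\beta_j,$$

$$X_j=\int\phi_j,\qquad \zeta_j=\frac1{X_j}\int_x^1\phi_j\,dy,\qquad S_j=-k\ln X_j .$$

Notice that $0<X_j\le\delta$ and $\sigma(t,1)=0$. Let $\zeta,S,Z$ be the arithmetic means over $j$ of $\zeta_j,S_j,1/X_j$. Then $\zeta$ has the required range and boundary values, and $0\le S\le CZ$.

We often omit the index $j$. Until $n$ is selected, constants are independent of $n$. By (2.1),

$$r:=D_t\phi=-\frac2\delta\sigma\beta(v+q)+N(1-\beta)\phi v_x .$$

With $J=\int\phi v_x$, and since $0\le\phi\le1$, we have

$$\dot X=a\phi(t,0)+J+\int r,\qquad |J|\le\sqrt{X\mathcal D}. \tag{4.1}$$

*Step 2: The remainder.* Since $\sigma_x\le-1/\delta$ where $\sigma>0$, the set $\{0<\sigma\le s\}$ has length at most $s\delta$. Hence $\int\sigma\beta\le X/s+s^2\delta$. The choice $s=(X/\delta)^{1/3}$ gives $\int\sigma\beta\le2X^{2/3}\delta^{1/3}$. Where $\sigma>0$ we also have $|v+q|\le C+\sqrt{\delta\mathcal D}$. Setting $\mathcal D_j=\int\beta_j(1-\beta_j)v_x^2$, we obtain

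$$\frac1X\int|r|\le CX^{-1/3}\left(\delta^{-2/3}+\delta^{-1/6}\sqrt{\mathcal D}\right)+N\sqrt{\mathcal D_j/X}. \tag{4.2}$$

By Young's inequality, the first term on the right is at most $\varepsilon(\mathcal D+1/X)+C_\varepsilon/\delta$ for every $\varepsilon>0$.

For the second term, put $s_j=2^{-j}\rho^N$. Then $\sum_j\beta_j(1-\beta_j)\le\sum_j\min(s_j,1/s_j)\le4$, so $\sum_j\mathcal D_j\le4\mathcal D$. The Cauchy–Schwarz inequality gives

$$\frac1n\sum_j\sqrt{\mathcal D_j/X_j}\le\sqrt{4\mathcal DZ/n}\le\frac{\mathcal D+Z}{\sqrt n}. \tag{4.3}$$

*Step 3: Proof of (2.6).* Since $\int v_x\zeta_{j,x}=-J/X$, equation (4.1) yields

$$\dot S_j+k\int v_x\zeta_{j,x}=-\frac{2kJ+ka}{X}+\left[\frac{ka(1-\phi(t,0))}X-\frac kX\int r-\dot a\ln X\right].$$

We have

$$-\frac{2kJ}X\le2k\sqrt{\mathcal D/X}\le\sqrt{k/a}\left(\mathcal D+\frac{ka}X\right).$$

The factor $\sqrt{k/a}=\sqrt{1-\alpha/a}$ is uniformly less than one, and $ka\ge2\alpha^2$. Therefore there exists $\eta\in(0,1/2)$ with

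$$-\frac{2kJ+ka}X\le(1-2\eta)\mathcal D-\frac{2\eta}X .$$

In the bracket we use $1-\phi(t,0)\le C2^{-n}$, the inequality $|\ln X|\le\varepsilon/X+C_\varepsilon$, and (4.2), (4.3). The mean of the bracket over $j$ is then at most

$$C\left(2^{-n}+n^{-1/2}+\varepsilon\right)(\mathcal D+Z)+C_\varepsilon/\delta .$$

We fix $n$ and $\varepsilon$ so that the coefficient of $\mathcal D+Z$ is at most $\eta$. This proves (2.6).

*Step 4: Proof of (2.8).* Let $X_0=\int\sigma^2\ge X$ and $\bar\rho=X_0^{-1}\int\sigma^2\rho$. Since $\sigma_x=-(1+\rho)/\delta$ where $\sigma>0$, we have $X_0(1+\bar\rho)=\delta/3$. Jensen's inequality gives $X_0Q(\bar\rho)\le E$. Thus

$$(1+\bar\rho)^{\gamma-1}\le CE/\delta\ \text{ if }\gamma>1,\qquad \ln(1+\bar\rho)\le CE/\delta\ \text{ if }\gamma=1 .$$

The set $\{\rho\le2\bar\rho\}$ carries at least half of the measure $\sigma^2dx$, so $X_0/X\le C(1+\bar\rho)^N$. It follows that $1/X\le C(1+\bar\rho)^{N+1}/\delta$, which proves (2.8). It also follows that

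$$\delta\sqrt{X_0/X}\le C\theta . \tag{4.4}$$

*Step 5: Proof of (2.7).* The interval $\{\sigma>0\}$ has length and mass at most $\delta$. Since $\gamma-N=\frac\gamma3+\frac23$, we get (by Hölder's inequality if $\gamma>1$)

$$\int(1+\rho^\gamma)|\zeta_{j,x}|\le\frac CX\int_{\{\sigma>0\}}\left(1+\rho^{\gamma-N}\right)\le\frac{C\theta}X .$$

Next,

$$D_t\zeta_j=\frac1X\int_x^1(\phi v_x+r)\,dy-\zeta_j\frac{\dot X}X .$$

This vanishes where $\sigma=0$. By (4.1), (4.2) and $X\le\delta$, its modulus is at most $C(1+\sqrt{X\mathcal D})/X$.

The mass between a point $y\in\{\sigma>0\}$ and the right end of that interval is at most $\delta\sigma(t,y)$. Writing $v-a=\int_0^xv_x\,dy$ and using Fubini's theorem, we get

$$\int_{\{\sigma>0\}}\rho(1+|v|)\le C\delta+\delta\int\sigma|v_x|\le C\delta\left(1+\sqrt{X_0\mathcal D}\right).$$

Consequently,

$$\int\rho(1+|v|)|D_t\zeta_j|\le C\delta\sqrt{X_0/X}\,(\mathcal D+1/X).$$

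Using (4.4) and averaging over $j$, we obtain (2.7). ◁

We next record three tools for the full system. Put

$$u=\ln(\rho/\rho_s),\qquad p(\rho)=P(\rho)-P(\rho_s),\qquad H(\rho)=\rho\int_{\rho_s}^\rho\frac{p(s)}{s^2}ds .$$

Then $\rho H'-H=p$, and (H) implies $C^{-1}Q-C\le H\le C(1+Q)$. For a locally Lipschitz function $U(t,x)$, write $w=v-U$ and $g=f-D_tU$.

First, if $U(t,0)=a$ and $U(t,1)=c$, then multiplying (2.2) by $w$ gives

$$\frac d{dt}\int\Big(\frac{\rho w^2}2+H\Big)=aH(\rho(t,0))-cH(\rho(t,1))-\mu\mathcal D+\int(\mu v_x-p)U_x+\int\rho wg . \tag{4.5}$$

Second, let $\mathcal I[h]$ be the primitive of $h$ with zero mean on $(0,1)$, so that $|\mathcal I[h]|\le\|h\|_1$. For any $U$ we have $(\rho w)_t+(\rho vw+p-\mu v_x)_x=\rho g$. Applying $\mathcal I$ and using $D_tu=-v_x$, we get

$$D_t\Theta+p(\rho)=\int(\rho vw+p)-\mu(c-a)+\mathcal I[\rho g],\qquad \Theta:=\mu u+\mathcal I[\rho w]. \tag{4.6}$$

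This is a version of Kazhikhov's identity (see [1]). By continuity, its integrated form holds along every path. For $U=0$ it gives

$$|\Theta-\mu u|\le E,\qquad |D_t\Theta+p(\rho)|\le CE. \tag{4.7}$$

Third, let $t_0\le t$. Follow the path through $(t,x)$ backward until the time $s$ at which it reaches the inlet or $s=t_0$. It cannot leave through the outlet, because $c>0$. Since $D_tm=q$, we have $\int_s^tq\,d\tau\le m(t,x)$. Therefore, whatever the sign of $v$ inside the pipe,

$$t-s\le CM(t). \tag{4.8}$$

**Proposition 4.1:** *Under (H), every solution with $d\le\Gamma$ satisfies $E(t)\le CE(0)^{4/3}$ on $[0,T^*)$, and $E(t)\le C$ for $C\tau_0\le t<T^*$.*

**Proof:** With $\zeta,S,Z$ from Theorem 2.3, define

$$U=\alpha+(c-\alpha)x+k\zeta,\qquad V=C_0+\int\Big(\frac{\rho w^2}2+H\Big)+\mu S .$$

The function $U$ is bounded, and $Q$ is superlinear. We can therefore fix $C_0$, independently of $\delta$, so that

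$$C^{-1}(E+S)\le V\le C(E+S).$$

We have $U_x=c-\alpha+k\zeta_x$ with $c-\alpha\ge\alpha$, and $|g+(c-\alpha)w+kD_t\zeta|\le C$. We insert these relations in (4.5) and apply (2.6), (2.7). This shows that there exists a constant $\theta_0\in(0,1]$ such that, whenever $\theta\le\theta_0$,

$$\dot V\le-\frac{\mu\eta}2(\mathcal D+Z)-\frac\alpha2\int\rho w^2-\frac\alpha A\int\rho^\gamma+CM+\frac C\delta . \tag{4.9}$$

*Case $\gamma>1$.* Fix $t_0$ and $\Lambda>E(t_0)$, and take $\delta=\theta_0^{3/2}\Lambda^{-1/2}$. As long as $E\le\Lambda$, we have $\theta\le\theta_0$. Since $\gamma>1$, the term $CM$ in (4.9) is absorbed up to a constant. Using $S\le CZ$, we get $\dot V\le-\omega V+C\sqrt\Lambda$. By (2.8), $V(t_0)\le C(E(t_0)+\sqrt\Lambda)$. Hence, as long as $E\le\Lambda$,

$$E(t)\le C_1\left(e^{-\omega(t-t_0)}E(t_0)+\sqrt\Lambda\right) \tag{4.10}$$

with $C_1\ge1$ independent of $\Lambda$ and $t_0$.

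Choose $\Lambda=9C_1^2E(t_0)$. The right side of (4.10) is then less than $\Lambda$, so by continuity (4.10) holds for all $t\ge t_0$. For a sufficiently large constant $T_1$, it gives $E(t_0+T_1)\le\frac12E(t_0)+C$. Iteration yields $E(t)\le C(1+e^{-\omega t}E(0))$, which proves the proposition in this case.

*Case $\gamma=1$.* Take $\delta=\theta_0$. Then $C^{-1}E\le V\le CE$ by (2.8). Since $Q\le C(1+\rho^{9/8})$, inequality (4.9) gives

$$\dot V+\frac{\mu\eta}2\mathcal D\le C(1+M),\qquad \dot V+\omega V\le C+C\int\rho^{9/8}. \tag{4.11}$$

We will find a constant $\Lambda_*>1$ such that, for $\Lambda\ge\Lambda_*$, $T=\Lambda^{1/3}$ and $t_0+T<T^*$,

$$M(t_0)\le\Lambda,\ \ E(t_0)\le\Lambda^{4/3}\quad\Longrightarrow\quad M(t_0+T)\le\Lambda-T,\ \ E(t_0+T)\le(\Lambda-T)^{4/3}. \tag{4.12}$$

Assume the left side, with $\Lambda$ large. On $[t_0,t_0+T]$ (or on its part before $T^*$), the bound $\dot M\le C$ and the first inequality in (4.11) give

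$$M\le2\Lambda,\qquad E\le\bar E:=C\Lambda^{4/3},\qquad \int_{t_0}^{t}\mathcal D\,d\tau\le C\Lambda^{4/3}. \tag{4.13}$$

*Step 1: The energy at time $t_0+T$.* With $\Theta$ as in (4.7),

$$\frac d{dt}\int\rho\Theta+\int\rho p\le q\Theta(t,0)-c\rho(t,1)\Theta(t,1)+CME .$$

Here $|\int\rho\Theta|\le C\Lambda\bar E$, $|\Theta(t,0)|\le C\bar E$ and $-\rho\Theta\le C+\rho\bar E$. The outgoing mass is at most $C\Lambda$. Thus, over any time interval of length at most one in $[t_0,t_0+T]$, we have $\iint\rho^2\le C\Lambda^{7/3}$. Hölder's inequality gives

$$\iint\rho^{9/8}\le\Big(\iint\rho\Big)^{7/8}\Big(\iint\rho^2\Big)^{1/8}\le C\Lambda^{7/6}.$$

The second inequality in (4.11) now gives $E(t_0+T)\le C(e^{-\omega T}\Lambda^{4/3}+\Lambda^{7/6})$. For large $\Lambda$ this is at most $(\Lambda-T)^{4/3}$.

*Step 2: A weighted momentum.* Suppose, for a contradiction, that $M(t_0+T)>\Lambda-T$. Then $M\ge\Lambda/2$ on $[t_0,t_0+T]$, and the mass that leaves during this interval is at most $CT$. Define the linear expression

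$$F[\varphi]=\int\big((p-\mu v_x)\varphi_x+\rho vD_t\varphi+\rho f\varphi\big).$$

If $\varphi$ is Lipschitz and vanishes at both ends, then $\frac d{dt}\int\rho v\varphi=F[\varphi]$.

Let $\lambda=2A(\Gamma+1)$, $\psi(x)=(e^{\lambda x}-1)/(e^\lambda-1)$ and $\Psi(t)=\int\rho v\psi$. We have $\psi'\ge\lambda\psi$ and $\rho vD_t\psi\ge0$. With $c_0=\psi'(0)/(2A)$, it follows that for every $\nu\in(0,1)$

$$F[\psi]\ge c_0M-\nu\mathcal D-C_\nu . \tag{4.14}$$

In the rest of this proof, only constants written $C_\nu$ depend on $\nu$.

We claim the following for all sufficiently small $\nu$. If at most mass $\nu/2$ leaves during $[s,t]\subset[t_0,t_0+T]$, then

$$\Psi(t)-\Psi(s)\ge\int_s^t\big(F[\psi]-C\nu\mathcal D-C\big)d\tau-C_\nu\bar E^{2/3}. \tag{4.15}$$

*Step 3: Proof of (4.15).* Put $\ell=\exp(-\bar E^{2/3})$ and $h=\ell/\bar E$.

Suppose first that $t-s\le h$, and let $\xi=(1-(1-x)/\ell)_+$. Then $F[\xi]\le\nu\mathcal D+C_\nu\bar E/\ell$. By splitting at the level $\rho=\ell^{-1/2}$, we see that the mass in $[1-\ell,1]$ is at most

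$$\sqrt\ell+\frac{2\bar E}{\ln(1/\ell)}\le3\bar E^{1/3}.$$

Hence $|\int\rho v\xi|\le2\bar E^{2/3}$, and the choice $\varphi=\psi-\xi$ gives (4.15).

Suppose now that $t-s>h$. Let $y(\tau)$ be the path that has mass $\nu$ to its right at time $s$. This mass stays in $[\nu/2,\nu]$ on $[s,t]$, and the path stays in $(0,1)$. Put $Y=1-y$ and $\xi=(x-y)_+/Y$. On $[y,1]$ we have

$$|v|\le c+\sqrt{Y\mathcal D},\qquad D_t\xi=\frac{v-(1-\xi)\dot y}Y .$$

Therefore

$$\int\rho vD_t\xi\le C\nu\Big(\mathcal D+\frac1Y\Big),\qquad \int p\,\xi_x\le C+\frac{A\nu}Y,\qquad \int v_x\xi_x=\frac{c+\dot Y}Y .$$

Since $c\ge2\alpha$, for small $\nu$ we obtain

$$F[\xi]\le-\mu\frac{\dot Y+\alpha}Y+C\nu\mathcal D+C .$$

Let $\chi(\tau)=\alpha\int_s^\tau Y^{-1}d\tau'$. We take $\varphi=\psi-\xi$ and use $Y(s)\le1$ and $|\int\rho v\xi|\le\bar E^{1/2}$. For every $t'\in[s,t]$, this gives

$$\Psi(t')-\Psi(s)\ge\int_s^{t'}\big(F[\psi]-C\nu\mathcal D-C\big)d\tau+\mu\big(\ln Y(t')+\chi(t')\big)-2\bar E^{1/2}.$$

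Since $\int_{t-h}^t\alpha Y^{-1}e^{-\chi}d\tau\le1$, there exists $t'\in[t-h,t]$ with

$$\ln Y(t')+\chi(t')\ge\ln(\alpha h)\ge-C\bar E^{2/3}.$$

Thus (4.15) holds on $[s,t']$. It holds on $[t',t]$ by the first case, and the claim follows.

*Step 4: Conclusion.* Divide $[t_0,t_0+T]$ into at most $C_\nu T$ intervals, during each of which at most mass $\nu/2$ leaves. Sum (4.15) over these intervals. Using (4.13), (4.14) and $|\Psi|\le\sqrt{ME}\le C\Lambda^{7/6}$, we find

$$\frac{c_0}2\Lambda^{4/3}\le C\nu\Lambda^{4/3}+C_\nu\Lambda^{11/9}+C\Lambda^{7/6}.$$

This is false if we fix $\nu$ small and then take $\Lambda_*$ large. Hence (4.12) holds.

We now iterate (4.12), with $\Lambda_0=\max(\Lambda_*,E(0))$ and $\Lambda_{i+1}=\max(\Lambda_*,\Lambda_i-\Lambda_i^{1/3})$. The level $\Lambda_*$ is reached within time $\Lambda_0$. Estimate (4.13) bounds $E$ at the intermediate times and gives both assertions. ◁

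The next result treats solutions that are already known to be bounded.

**Proposition 4.2:** *Suppose that (H) holds. For every $L>0$ there exist $C_L\ge1$ and $\omega_L>0$ such that every solution with $R\le L$ and $d\le L$ on $[t_0,t]$ satisfies*

$$R_1(t)\le C_L\Big(e^{-\omega_L(t-t_0)}R_1(t_0)+\max_{t_0\le s\le t}e^{-\omega_L(t-s)}\big(R(s)+d_1(s)\big)\Big). \tag{4.16}$$

*If also $P'>0$, then*

$$R(t)\le C_L\Big(e^{-\omega_L(t-t_0)}R(t_0)+\max_{t_0\le s\le t}d(s)\Big) \tag{4.17}$$

*and (4.17) also holds with $R_1,d_1$ in place of $R,d$.*

**Proof:** Here the constants depend on $L$. Take $U=a+(c-a)x$. Then

$$|U-v_s|\le Cd,\qquad \|g\|_2\le Cd,\qquad \mathcal D=\|w_x\|_2^2+(c-a)^2.$$

Following Kanel' [9], let $z=w+\mu u_x/\rho$. Equations (2.1)–(2.3) give

$$D_tz=g-P'(\rho)u_x,\qquad z(t,0)=-\frac{\mu(\dot b+v_x(t,0))}q,\qquad |u_x|\le C(|z|+|w|).$$

For a sufficiently large constant $\lambda$, the $L^2$ estimate for this transport equation and the identity $D_tm=q$ give

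$$\frac d{dt}\int\rho e^{-\lambda m}z^2\le-C^{-1}\|z\|_2^2+C\left(\|w_x\|_\infty^2+d_1^2\right).$$

Multiplying (2.2) by $w_{xx}/\rho$ and using $\|v\|_2\le C$, we get

$$\frac d{dt}\|w_x\|_2^2\le-C^{-1}\|w_{xx}\|_2^2+C\left(\|z\|_2^2+\|w_x\|_\infty^2+d^2\right).$$

Let $W_1$ be $\|w_x\|_2^2$ plus a large multiple of $\int\rho e^{-\lambda m}z^2$. The interpolation inequality $\|w_x\|_\infty^2\le\varepsilon\|w_{xx}\|_2^2+C_\varepsilon\|w\|_2^2$ yields $\dot W_1\le-\omega W_1+C(R^2+d_1^2)$. This proves (4.16).

Assume now that $P'>0$. Then $C^{-1}u^2\le H\le Cu^2$ and $|p|\le C|u|$, so (4.5) gives

$$\frac d{dt}\int\Big(\frac{\rho w^2}2+H\Big)\le-\mu\|w_x\|_2^2+Cd\,(d+\|u\|_2+\|w\|_2).$$

To obtain damping for $u$, we use the exponentially weighted functional of [10], with the mass $m$ in place of $x$:

$$\frac d{dt}\int\rho e^{-m}u^2\le qb^2-\int\rho e^{-m}(qu^2+2uv_x)\le-C^{-1}\|u\|_2^2+C\left(\|w_x\|_2^2+d^2\right).$$

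Let $W$ be the first functional plus a small multiple of the second. It is comparable to $\|u\|_2^2+\|w\|_2^2$ and satisfies $\dot W\le-\omega W+Cd^2$. Hence $\sqrt W$ obeys the bound on the right of (4.17).

By (4.6), we have $|\Theta-\mu u|\le C\sqrt W$ and $|D_t\Theta|\le C(|\Theta|+\sqrt W+d)$. We apply Gronwall's lemma along the path through $(t,x)$, whose duration is at most $C$ by (4.8). If the path starts at the inlet, then $|u|\le d$ there. Otherwise it starts at $t_0\ge t-C$, where $|u|\le R(t_0)$. In both cases $|u(t,x)|$ obeys the bound in (4.17). Inserting (4.17) in (4.16) gives the last assertion. ◁

**Proof of Theorem 2.1:** We use the classical local theory (see [4,15], and [13, Proposition 5.1] for the $H^1$ formulation with constant data). It gives a unique solution for a time bounded below in terms of $R_1(0)$ and local bounds for $d_1$.

For time-dependent data, the usual iteration applies unchanged. Given $\bar v$ in a ball of $L^\infty(0,\tau;H^1)\cap L^2(0,\tau;H^2)$ with boundary values $a,c$, one solves (2.1) along the paths of $\bar v$. One then solves the linear equation $\rho v_t-\mu v_{xx}=\rho f-\rho\bar v\bar v_x-P(\rho)_x$. Since $\int_0^\tau\|\bar v_x\|_\infty^2dt=O(\sqrt\tau)$, the map $\bar v\mapsto v$ preserves a large ball and contracts in $L^2(0,\tau;H^1)$ for small $\tau$.

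Let $[0,T^*)$ be the maximal interval of existence. Suppose that $E\le\bar E$ on $[t_0,t]$, and consider the path through $(t,x)$. Let $s\ge t_0$ be its starting time and $u_*$ the value of $u$ at its starting point. By (4.8), $t-s\le C\bar E$.

Since $p\ge-C$, integration of (4.7) gives $u\le u_*+C\bar E^2$ along the whole path. By (H), this bounds $p$ from above along the path. A second integration of (4.7) then gives

$$|u(t,x)|\le\exp\left(C(|u_*|+\bar E^2)\right). \tag{4.18}$$

A lower bound for $\rho$ and the bound $E\le\bar E$ also control $\|v\|_2$.

Take $t_0=0$. Then $|u_*|\le\max(\Gamma,R(0))$, and $E(0)$ is bounded in terms of $R(0)$. Proposition 4.1 and (4.18) prove (i) on $[0,T^*)$. By (4.16), $R_1$ cannot become unbounded in finite time, so $T^*=\infty$.

Finally, take $t_0=C\tau_0$ and $\bar E=C$ as in Proposition 4.1. By (4.8), once $t-t_0$ exceeds a fixed constant, every path starts at the inlet. Thus $|u_*|\le\Gamma$, and (4.18) proves (ii), since $\tau_0\ge\ln2$. ◁

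**Proof of Theorem 3.1:** Fix $t$, and put $r=R(0)$ and $\Gamma=\max_{[0,t]}d$. The preceding estimates up to time $t$ use only the inputs on $[0,t]$. We may take all bounds non-decreasing, and all decay rates non-increasing, in their parameters.

Theorem 2.1(i) and (4.17) provide a non-decreasing function $G_0$ such that

$$R\le\max(r,\Gamma)\,G_0(\max(r,\Gamma))\quad\text{on }[0,t].$$

This settles the case $r\le\Gamma$.

Let $r>\Gamma$ and $\Gamma'=\max(1,\Gamma)$. By Theorem 2.1(ii), there is a time $T(r)$, non-decreasing in $r$, after which $R\le K(\Gamma')$. Estimate (4.17) with $t_0=T(r)$ gives

$$R(t)\le C(\Gamma')\left(e^{-\omega(\Gamma')(t-T(r))}\,rG_0(r)+\Gamma\right).$$

This also holds for $t\le T(r)$, since $R\le rG_0(r)$.

If $\Gamma\le1$, this estimate has the form (3.1) with $\omega=\omega(1)$. If $1<\Gamma<r$, then $\omega(\Gamma')\ge\omega(r)$. The first term in the parentheses is therefore at most $1$ after a time $T'(r)$ that is non-decreasing in $r$. Hence

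$$R(t)\le e^{-\omega(1)(t-T'(r))}\,rG_0(r)+2C(\Gamma)\Gamma .$$

Taking for $G$ a continuous non-decreasing majorant of the coefficients in these three cases, we obtain (3.1). Since $R\le2R_1$ and $d\le d_1$, the same argument with $R_1,d_1$ gives (3.2). ◁

**Proof of Theorem 3.2:** Let $q=\rho_sv_s$ and $h(v)=qv+B(q/v)^\gamma$. Any $v\in C^2([0,1];(0,2v_s])$ with $v(0)=v_s$ defines an equilibrium with $b=b_0=0$, density $\rho=q/v$ and force

$$f=\frac vq\left(h'(v)v'-\mu v''\right),\qquad |f|\le C\left(v^{-\gamma}|v'|+|v''|\right). \tag{4.19}$$

For small $\varepsilon>0$, let $y$ solve $\mu y'=h(y)-h(\varepsilon)$ with $y(0)=v_s$. The constants below are independent of $\varepsilon$. By convexity, $h(y)-h(\varepsilon)\le-C^{-1}\varepsilon^{-\gamma}(y-\varepsilon)$ for $y\in[\varepsilon,v_s]$. Therefore $y$ decreases and

$$0<y(x)-\varepsilon\le v_s\exp\left(-C^{-1}\varepsilon^{-\gamma}x\right).$$

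Since $|h'|\le C\varepsilon^{-1-\gamma}$ on $[\varepsilon,v_s]$, it follows that $\varepsilon^{-\gamma}|y'|+|y''|\le C$ on $[1/2,1]$.

Set $v=y+v_s(2x-1)_+^{\,l}$ with $l=\max(3,1/(1-\gamma))$. On $[0,1/2]$ we have $f=0$. On $(1/2,1]$ we have $|v''|\le C$ and

$$v^{-\gamma}|v'|\le\varepsilon^{-\gamma}|y'|+C(2x-1)^{l(1-\gamma)-1}\le C .$$

By (4.19) and $v(1)\in(v_s,2v_s]$, the input size $d$ is bounded independently of $\varepsilon$. On the other hand, $\rho(1/2)=q/y(1/2)\to\infty$ as $\varepsilon\to0$.

An ISS estimate, or an ultimate bound as in (2.5), would bound $R$ at every equilibrium in terms of a bound for $d$. Both therefore fail. For $\gamma\ge1$, ISS follows from Theorem 3.1. ◁

## 5. Concluding Remarks

The logarithmic estimates and the finite memory of the continuity equation have global counterparts when the velocity is generated by a viscous momentum balance, provided that the pressure satisfies (H). The residence time is controlled by the mass instead of the minimum velocity, and the mass is controlled through Theorem 2.3. That theorem does not use the momentum equation, so it is available for other models that contain the continuity equation.

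The results are restricted to 1-D barotropic flow with constant viscosity, and the gains have not been optimized. For large constant inputs we prove boundedness, but not convergence to the non-uniform equilibria of [13]. It is also open whether $\dot b_0,\dot b_1$ can be removed from (3.1).
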